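# A Short Proof of an Existence Theorem for the Conic Quadratic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Eigenvalue Problems, Complementarity Problems, Convex Cones, Fixed Points.

**Mathematics Subject Classification:** 90C33, 15A22, 47H10

**Abstract**

Let $\mathcal K\neq\{0\}$ be a closed, convex and pointed cone in $\mathbb R^n$. Brás, Fukushima, Iusem and Júdice proved that the pencil $\lambda^2A+\lambda B+C$ has a positive and a negative complementary eigenvalue over $\mathcal K$, provided that $A$ is strictly $\mathcal K$-copositive and $C$ maps no nonzero vector of $\mathcal K$ into the dual cone. Their proof passes to linear problems of twice the dimension, invokes an existence theorem for those problems, and converts the solutions back. We prove the same statement by applying Brouwer's theorem to one explicit map and checking two signs. No linearization and no earlier result on complementary eigenvalues is used. We also observe that the statement in turn implies Brouwer's theorem.

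## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a closed, convex and pointed cone, let $\mathcal K^*=\{w\in\mathbb R^n: y^tw\ge0\ \ \forall y\in\mathcal K\}$ be its dual, and fix $a\in\operatorname{int}(\mathcal K^*)$. For $A,B,C\in\mathbb R^{n\times n}$, the *Conic Quadratic Eigenvalue Complementarity Problem*, written CQEiCP$(A,B,C)$, asks for $(\lambda,x,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ with

$$w=\lambda^2Ax+\lambda Bx+Cx, \tag{1.1}$$

$$x\in\mathcal K,\quad w\in\mathcal K^*, \tag{1.2}$$

$$x^tw=0, \tag{1.3}$$

$$a^tx=1. \tag{1.4}$$

The number $\lambda$ is then a *quadratic complementary eigenvalue* for $(A,B,C)$. We assume throughout that $\mathcal K\ne\{0\}$, since otherwise (1.4) cannot be met. The matrices need not be symmetric.

When $A=0$ the problem is linear in $\lambda$, and it is solvable whenever $B$ is strictly $\mathcal K$-copositive (see Definition 2.1). This follows by reformulating it as a variational inequality on a compact base of the cone, see [13] and [8]. The quadratic problem was introduced by Seeger [12], who proved solvability under conditions known as co-regularity and co-hyperbolicity.

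A second sufficient condition was found by Brás, Iusem and Júdice [2] for $\mathcal K=\mathbb R^n_+$, and was extended to general cones by Brás, Fukushima, Iusem and Júdice [1, Theorem 2.7]. It requires that $A$ be strictly $\mathcal K$-copositive and that $Cx\notin\mathcal K^*$ for all nonzero $x\in\mathcal K$, and it yields eigenvalues of both signs. The proofs in [1] and [2] reduce the problem to two linear ones in $\mathbb R^{2n}$. The same reduction underlies the algorithm in [7]. Related solvability results appear in [11] for second-order cones and in [9] for tensors. We know of no earlier proof of the theorem of [1] that avoids the reduction.

This note gives such a proof. We join $C$ to $A$ by a path of positive multiples of the pencil, and treat the parameter of the path as one more unknown in a fixed point problem. The hypothesis on $A$ excludes one end of the path and the hypothesis on $C$ excludes the other. Every remaining fixed point gives a solution.

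The tools are classical. Applying Brouwer's theorem to a projection map is the usual way of proving the Hartman–Stampacchia theorem [6], see [4] and [5]. Working on a base of the cone is taken from the linear case [8, 13]. A fixed point map on a product with $[0,1]$, in which a scalar function moves the parameter, is used by Solan and Solan [14] to prove Browder's continuation theorem. Our contribution is the choice of map that makes these devices settle the quadratic problem directly.

Section 2 contains the proof and compares it with that of [1]. Section 3, which is not needed for the proof, derives Brouwer's theorem from the existence theorem. Section 4 concludes.

## 2 Existence of solutions of CQEiCP

We begin with two elementary facts. The first concerns the set

$$\Delta=\{x\in\mathcal K: a^tx=1\}.$$

The dual cone contains a closed ball of some radius $\rho>0$ around $a$. For nonzero $x\in\mathcal K$ this gives $x^t(a-\rho x/\|x\|)\ge0$, that is, $a^tx\ge\rho\|x\|$. Hence $\Delta$ is nonempty, convex and compact, and every nonzero vector of $\mathcal K$ has a positive multiple in $\Delta$.

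The second concerns the Euclidean projection $P_S$ onto a nonempty closed convex set $S$. It is continuous and satisfies $(u-P_S(u))^t(y-P_S(u))\le0$ for all $u$ and all $y\in S$. In particular,

$$z=P_S(z-v)\quad\Longrightarrow\quad (y-z)^tv\ge0\quad\forall y\in S. \tag{2.1}$$

The following classes of matrices are those of [1].

**Definition 2.1.** Let $N\in\mathbb R^{n\times n}$.

i) $N$ is *strictly $\mathcal K$-copositive* if $x^tNx>0$ for every nonzero $x\in\mathcal K$.

ii) $N\in R_0'(\mathcal K)$ if some nonzero $x\in\mathcal K$ satisfies $Nx\in\mathcal K^*$ and $x^tNx=0$.

iii) $N\in S_0'(\mathcal K)$ if $Nx\notin\mathcal K^*$ for every nonzero $x\in\mathcal K$.

The only other result that we use is Brouwer's theorem [3].

**Theorem 2.2.** *Every continuous map from a nonempty, convex and compact subset of $\mathbb R^m$ into itself has a fixed point.*

We can now prove Theorem 2.7 of [1].

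**Theorem 2.3.** *Let $\mathcal K\neq\{0\}$ be a closed, convex and pointed cone in $\mathbb R^n$, let $a\in\operatorname{int}(\mathcal K^*)$, and let $A,B,C\in\mathbb R^{n\times n}$.*

*i) Zero is a quadratic complementary eigenvalue for $(A,B,C)$ if and only if $C\in R_0'(\mathcal K)$.*

*ii) If $A$ is strictly $\mathcal K$-copositive and $C\in S_0'(\mathcal K)$, then $(A,B,C)$ has both a positive and a negative quadratic complementary eigenvalue.*

*Proof.* For $\lambda=0$, conditions (1.1)–(1.4) are those of Definition 2.1(ii) with $x$ scaled to lie in $\Delta$. This gives (i).

For (ii), put

$$M(s)=s^2A+s(1-s)B+(1-s)^2C,$$

so that $M(0)=C$ and $M(1)=A$. By Brouwer's theorem, the continuous map

$$(x,s)\longmapsto\Big(P_\Delta\big(x-M(s)x\big),\ P_{[0,1]}\big(s-x^tM(s)x\big)\Big) \tag{2.2}$$

of $\Delta\times[0,1]$ into itself has a fixed point $(x,s)$. Write $v=M(s)x$ and $\mu=x^tv$. Applying (2.1) to each component gives

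$$y^tv\ge\mu\qquad\forall y\in\Delta, \tag{2.3}$$

$$(r-s)\mu\ge0\qquad\forall r\in[0,1]. \tag{2.4}$$

If $s=1$, then $\mu=x^tAx>0$ and (2.4) fails at $r=0$. So $s<1$, and (2.4) with $r=1$ gives $\mu\ge0$. By (2.3), $v\in\mathcal K^*$.

If $s=0$, then $Cx=v\in\mathcal K^*$, contrary to $C\in S_0'(\mathcal K)$. So $s>0$, and (2.4) with $r=0$ gives $\mu\le0$. Thus $x^tv=0$.

Therefore $\lambda=s/(1-s)>0$, $x$ and $w=v/(1-s)^2$ satisfy (1.1)–(1.4). Replacing $B$ by $-B$ preserves the hypotheses and reverses the sign of every eigenvalue, so there is a negative eigenvalue as well. $\square$

As in [1, Corollary 2.8], the hypotheses on $A$ and $C$ may be exchanged.

**Corollary 2.4.** If $C$ is strictly $\mathcal K$-copositive and $A\in S_0'(\mathcal K)$, then $(A,B,C)$ has both a positive and a negative quadratic complementary eigenvalue.

*Proof.* Apply Theorem 2.3(ii) to $(C,B,A)$. If $(\lambda,x,w)$ solves CQEiCP$(C,B,A)$ and $\lambda\neq0$, then $(1/\lambda,x,w/\lambda^2)$ solves CQEiCP$(A,B,C)$. $\square$

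**Remark 2.5.** The argument leading to $0<s<1$, $v\in\mathcal K^*$ and $x^tv=0$ uses only the continuity of $M$ and the hypotheses on $M(0)$ and $M(1)$. Consider then a pencil $\sum_{k=0}^d\lambda^kA_k$ of any degree $d\ge1$ in place of the one in (1.1), with $A_d$ strictly $\mathcal K$-copositive and $A_0\in S_0'(\mathcal K)$. Taking $M(s)=\sum_{k=0}^d s^k(1-s)^{d-k}A_k$ shows that it has a positive complementary eigenvalue. If $d$ is even, replacing each $A_k$ by $(-1)^kA_k$ gives a negative one too.

We end the section by comparing the two proofs of Theorem 2.3(ii). The one in [1] has the following steps.

1. With an auxiliary positive definite matrix $E$, build three $2n\times2n$ block matrices, which define two linear problems over $\mathcal K\times\mathcal K$.
2. Solve these problems by the existence theorem of [13], itself a consequence of a fixed point principle.
3. Show that zero is not an eigenvalue of either problem [1, Proposition 2.6(iii)].
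4. Show that every eigenvector $(y,x)$ belonging to a nonzero eigenvalue $\lambda$ satisfies $y=\lambda x$. This requires splitting the complementarity condition, proving that $x\neq0$, and using the equality case of the Cauchy–Schwarz inequality for the inner product defined by $E$ [1, Proposition 2.3(b)].
5. Deduce $\lambda>0$ from pointedness, then rescale and verify (1.1)–(1.4).

The proof above keeps only the fixed point principle behind step 2. Since (2.2) acts on the original vector $x$, there is no second vector to be identified with $\lambda x$. The Rayleigh quotient used in the linear theory does not appear either. The remaining work consists of evaluating (2.4) at $r=0$ and $r=1$.

## 3 Relation to Brouwer's theorem

One may ask whether Theorem 2.2 could be replaced by a substantially weaker tool. The next result shows that any proof of Theorem 2.3(ii) becomes a proof of Brouwer's theorem after a few more lines. The construction is that of McLennan and Tourky [10], rewritten for CQEiCP.

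**Proposition 3.1.** Theorem 2.2 follows from the special case of Theorem 2.3(ii) in which $n$ is arbitrary, $\mathcal K=\mathbb R^n_+$, $a=e=(1,\dots,1)^t$, $A=ee^t$ and $B=0$.

*Proof.* Let $S\subset\mathbb R^m$ be nonempty, convex and compact, and let $f:S\to S$ be continuous. Given $\varepsilon>0$, choose $p_1,\dots,p_n\in S$ so that each point of $S$ is within $\varepsilon$ of one of them. Fix $\gamma>(\operatorname{diam}S)^2$ and set

$$C_{ij}=\|p_i-f(p_j)\|^2-\gamma.$$

All entries of $C$ are negative, so $C\in S_0'(\mathbb R^n_+)$. The matrix $ee^t$ is strictly $\mathbb R^n_+$-copositive. Hence CQEiCP$(ee^t,0,C)$ has a solution $(\lambda,x,w)$.

Let $q=\sum_jx_jf(p_j)\in S$. Expanding the squares around $q$ gives

$$w_i=\lambda^2-\gamma+\sum_jx_j\|p_i-f(p_j)\|^2=\|p_i-q\|^2+\kappa,$$

where $\kappa$ does not depend on $i$. If $x_j>0$, then $w_j=0\le w_i$ for all $i$. So $p_j$ is nearest to $q$ among $p_1,\dots,p_n$, and $\|p_j-q\|\le\varepsilon$. Consequently

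$$\|f(q)-q\|\le\sum_jx_j\|f(q)-f(p_j)\|\le\sup\{\|f(p)-f(p')\|:\ p,p'\in S,\ \|p-p'\|\le\varepsilon\}.$$

By uniform continuity, the right-hand side tends to $0$ with $\varepsilon$. The minimum of $\|f(p)-p\|$ over the compact set $S$ is therefore zero. $\square$

## 4 Conclusions

Over a nonzero, closed, convex and pointed cone, strict $\mathcal K$-copositivity of $A$ and the condition $C\in S_0'(\mathcal K)$ yield quadratic complementary eigenvalues of both signs. We have obtained this theorem of [1] directly from a fixed point of the map (2.2), with each hypothesis excluding one endpoint of $[0,1]$. The only nonelementary ingredient is Brouwer's theorem, which the result itself implies.
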